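# Attainable Risks in Non-Adaptive Mean Estimation with Unknown Variance: An Entropy Recursion and Sharp Gaussian Constants

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider estimating the mean $\mu$ of a location–scale family with unknown scale $\sigma$, when each of $n$ users sends $b$ bits about one sample. Kumar and Vatedka gave a two-round one-bit protocol with the same asymptotic normalized error at every $(\mu,\sigma)$, and a non-adaptive protocol that deteriorates away from its thresholds. We ask which precision profiles $w(\mu,\sigma)$ a single non-adaptive protocol can attain, meaning that $\limsup_n n\cdot\mathrm{MSE}\le\sigma^2/w(\mu,\sigma)$ at every parameter.

For Gaussian samples and one bit, we give an asymptotically exact answer for profiles made of a fixed number of long layers of scales. The answer is a nonlinear recursion in the binary entropy. For Gaussian samples, slowly varying profiles and every $b$, we find two sharp thresholds for the Carleson norm of $w$. Every profile below $W((2^b-1)/e)/\ln2$ is attainable, where $W$ is the Lambert function, and no profile above $b$ is. For all symmetric strictly log-concave densities with polynomially bounded log-density, we characterize the attainable lower semicontinuous profiles up to constant factors.

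## 1 Introduction

A sensor that sends one bit about its measurement must decide which question the bit answers. A good question depends on where the data lie and how widely they are spread. Feedback allows a server to learn both roughly and then tune the question. Without feedback, the same questions must serve every possible mean and variance.

Kumar and Vatedka (2026) studied this problem without bounds on either parameter, measuring the limit of $n\cdot\mathrm{MSE}$ at each fixed $(\mu,\sigma)$. For a symmetric base density $f$, their two-round protocol has asymptotic variance $\sigma^2/(4f(0)^2)$ everywhere. Their non-adaptive protocol uses two fixed thresholds, and for Gaussian data its asymptotic variance grows roughly like $e^{\mu^2/(2\sigma^2)}$.

We determine how far the non-adaptive guarantee can be improved. A protocol can gain accuracy at some parameters by losing it at others, so we study the whole risk function.

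### 1.1 Contributions

For Gaussian data, the Fisher information of a message, averaged over locations and summed over scales, equals a drop in the entropy of the message. This suggests a budget of $b$ bits to be divided among the scales.

Our main finding is that this budget cannot always be used in full. Suppose one half of an interval needs precision at small scales and the other does not. If the message saves entropy for the first half only, it partly reveals which half contains the sample. The entropy spent on this is released over only a few scales, and almost all of it is wasted.

We compute this loss exactly for one bit and layered profiles, in the limit of long layers. For every $b$, we compute its worst case over slowly varying profiles. With one bit, only about 40% of the budget can be used in the worst case.

## 2 Problem Setup and Summary of Results

### 2.1 Problem Setup

Let $f=e^{-\phi}$ be a known density of unit variance. We assume that $\phi$ is even, convex, minimized only at $0$, and bounded above by a polynomial. This covers the class in Theorem 3.2 of Kumar and Vatedka (2026), as well as the Laplace density.

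The parameter is $z=(\mu,\sigma)\in\mathbb H=\mathbb R\times(0,\infty)$. Each user observes an independent sample with density $\sigma^{-1}f((x-\mu)/\sigma)$ and sends one of $M=2^b$ messages. An *encoder* is a measurable map $q$ from $\mathbb R$ to probability vectors on the messages.

A *non-adaptive protocol* specifies, for each $n$, encoders $q_1,\dots,q_n$ and a decoder $\hat\mu$. Our lower bounds allow shared randomness, and our protocols do not need it. The normalized risk is
$$R(z)=\limsup_{n\to\infty}\frac n{\sigma^2}\,\mathbb E_z(\hat\mu-\mu)^2 .$$

**Definition 2.1.** A *profile* is a function $w:\mathbb H\to[0,\infty)$. It is *attainable* if some non-adaptive protocol has $R(z)\le1/w(z)$ wherever $w(z)>0$. For $\Theta\subset\mathbb H$, let $C_{\rm non}(\Theta)$ be the infimum of $\sup_\Theta R$ over non-adaptive protocols.

**Definition 2.2.** The *tile* of a dyadic interval $I=[j2^k,(j+1)2^k)$ is $T(I)=I\times(|I|/2,|I|]$. With $w_I=\sup_{T(I)}w$, the *Carleson norm* of $w$ is
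$$\|w\|=\sup_J\sum_{I\subseteq J}\frac{|I|}{|J|}\,w_I ,$$
where $I$ and $J$ are dyadic.

Thus $\|w\|$ sums the precision over all octaves of $\sigma$ below $|J|$ and averages over $\mu\in J$.

#### 2.1.1 Notation

Entropy $H$, binary entropy $h$ and relative entropy $D$ are in bits, and $h^{-1}$ takes values in $[0,1/2]$. We put $dz=d\mu\,d\log_2\sigma$, so that $T(I)$ has measure $|I|$. The average of $g$ over $I$ is $\langle g\rangle_I$.

Positive constants $c,C$ may change from line to line. In Section 3 and Appendices B and C, they depend only on $f$. In the Gaussian arguments, they may depend on $b$.

### 2.2 Summary of Results

For every $f$ as above, a lower semicontinuous profile is attainable, up to constant factors, exactly when it is bounded by $1$ and has Carleson norm at most $b$ (Theorems 3.1 and 3.2). This gives the order of $C_{\rm non}(\Theta)$ for every open $\Theta$.

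The exact answer is not a function of the Carleson norm. For Gaussian data, one bit and profiles made of long layers, it is obtained by replacing the arithmetic average over two halves of an interval by
$$\Psi(x,y)=h\Big(\frac{h^{-1}(x)+h^{-1}(y)}2\Big).\tag{1}$$
This is Theorem 4.1.

For Gaussian data and slowly varying profiles, the threshold for attainability lies between the norms
$$\kappa_b=\frac{W((2^b-1)/e)}{\ln2}\qquad\text{and}\qquad b,$$
where $W(x)e^{W(x)}=x$. Both ends are sharp (Theorems 5.1 and 5.2). We have $\kappa_1\approx0.402$ and $\kappa_b=b-\log_2b+O(1)$.

### 2.3 Related Work

Besides Kumar and Vatedka (2026), the closest work is Cai and Wei (2022). They showed that rate-optimal Gaussian estimation over a range of variances needs more communication without interaction, by a factor that grows with the logarithm of the range. A range of variances is a horizontal strip in $\mathbb H$. We allow the required precision to depend jointly on $\mu$ and $\sigma$, and this dependence is what produces the nonlinear mean (1) and the constant $\kappa_b$.

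Kipnis and Duchi (2022) and Cai and Wei (2024) treat known variance. Barnes et al. (2020) bound the Fisher information of a message at a single parameter. For nonparametric moment classes, Lau and Scarlett (2026a) adapt to an unknown scale using interaction. Miao (2026) and Lau and Scarlett (2026b) obtain optimal rates without interaction when a scale bound is given.

We borrow several tools. Lau and Scarlett (2026b) use random signs to let one bit serve many locations. Carleson estimates for bounded functions are classical (Fefferman and Stein, 1972), and Lemma C.1 is a relative of the square-function estimates of Buckley (1993) and Orponen (2017). We also use the van Trees method (Gill and Levit, 1995), the computation behind de Bruijn's identity (Stam, 1959), the dead leaves model (Matheron, 1968) and random dyadic grids (Nazarov et al., 2003). The convexity of $\Psi$ plays a role similar to Mrs. Gerber's lemma (Wyner and Ziv, 1973).

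## 3 Non-Adaptive Protocols for Log-Concave Families

We describe each protocol by a random encoder that serves a compact set $S\subset\mathbb H$. Lemma A.2 turns such encoders into one protocol for all of $\mathbb H$ and supplies the decoder.

### 3.1 A Multi-Scale Threshold Protocol

Independently select each dyadic interval $I$ whose tile meets $S$, with probability proportional to $w_I$. Give each selected interval a uniform slot in $\{1,\dots,b\}$, a uniform sign $\varepsilon_I$ and a uniform threshold $t_I\in I$.

On observing $x$, the user sends in slot $j$ the bit $\varepsilon_I\operatorname{sgn}(x-t_I)$, where $I$ is the smallest selected interval that contains $x$ and has slot $j$. If there is no such interval, the bit is $+1$.

**Theorem 3.1.** There is $c_0>0$, depending only on $f$, such that every profile with $\sup w\le c_0$ and $\|w\|\le c_0b$ is attainable with $b$ bits.

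The proof is in Appendix B.

### 3.2 Lower Bound for Non-Adaptive Protocols

**Theorem 3.2.** There is $C$, depending only on $f$, such that every lower semicontinuous profile attainable with $b$ bits satisfies $\sup w\le C$ and $\|w\|\le Cb$.

The proof is in Appendix C.

### 3.3 Suboptimality of Non-Adaptive Protocols

**Corollary 3.3.**

(a) For every nonempty open $\Theta\subset\mathbb H$,
$$c\,(1+\|1_\Theta\|/b)\le C_{\rm non}(\Theta)\le C\,(1+\|1_\Theta\|/b).$$

(b) Let $r:[0,\infty)\to[1,\infty)$ be continuous and nondecreasing. There is a non-adaptive $b$-bit protocol with $R(\mu,\sigma)=O(r(|\mu|/\sigma))$ on all of $\mathbb H$ if and only if $\sum_{k\ge0}1/r(2^k)<\infty$.

*Proof.* For (a), apply the two theorems to multiples of $1_\Theta$.

For (b), take $w=1/r(|\mu|/\sigma)\le1$. If $x\in I$ and $|I|\le|x|/2$, then $w_I\le1/r(|x|/(2|I|))$. Hence
$$\sum_{I:\,x\in I\subseteq J}w_I\le\log_2^+(|J|/|x|)+2+\sum_{k\ge0}1/r(2^k),$$
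and the first term has bounded average over $x\in J$. Conversely, $J=[1,2)$ gives $\|w\|\ge\sum_{k\ge1}1/r(2^k)$. ∎

For example, one non-adaptive bit achieves normalized risk $O(\ln^2(e+|\mu|/\sigma))$ on the whole half-plane, while $C_{\rm non}(\mathbb H)=\infty$ for every $b$. The gap conjectured by Kumar and Vatedka is therefore infinite when the supremum runs over both parameters. We make no claim about their conjecture at a fixed $\sigma$.

## 4 An Exact Criterion for One-Bit Gaussian Protocols

### 4.1 Layered Profiles

Fix an integer $G\ge0$ and weights $a_s\ge0$, indexed by the binary strings of length $|s|\le G$. For an integer $N$, let $s_j(\mu)$ be the string of digits $\lfloor2^{iN}\mu\rfloor\bmod2$, $i=1,\dots,j$. Define
$$w^N(\mu,\sigma)=\frac{a_{s_j(\mu)}}N\quad\text{for }2^{-(j+1)N}<\sigma\le2^{-jN},\quad 0\le j\le G,$$
and $w^N=0$ elsewhere.

We call the $j$th range of scales *layer $j$*. Its *cells* are the dyadic intervals of length $2^{-jN}$, and the *type* of a cell is the value of $s_j$ on it.

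Starting from the longest strings, compute
$$V_s=a_s\quad(|s|=G),\qquad V_s=a_s+\Psi(V_{s0},V_{s1})\quad(|s|<G),\tag{2}$$
and stop if a value exceeds $1$. The number $V_s$ is the entropy that the message must retain on entering a cell of type $s$.

### 4.2 A Parity Protocol

Suppose that all $V_s<1$. Put $\xi_s=h^{-1}(V_s)$ and $\bar\xi_s=(\xi_{s0}+\xi_{s1})/2$, with $\bar\xi_s=0$ if $|s|=G$. Define $\theta_s\in[0,1/2)$ by
$$1-2\xi_s=(1-2\theta_s)(1-2\bar\xi_s).\tag{3}$$

For each layer, independently draw a phase $U_j$ uniform on $[0,1]$ and a period $r_j$ with $\log_2(1/r_j)$ uniform on $[jN,(j+1)N]$. Let $\chi_j(x)=-1$ if the fractional part of $x/r_j+U_j$ is less than $\theta_{s_j(x)}$, and let $\chi_j(x)=1$ otherwise. The user sends $\prod_j\chi_j(x)$. A small fraction of the users run the protocol of Section 3.1 to cover the edges of cells and layers.

**Theorem 4.1.** Let $f$ be Gaussian and $b=1$, and fix $G$ and the weights.

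(a) If (2) gives $V_s<1$ for every $s$, then $w^N$ is attainable for all large $N$.

(b) If (2) reaches a value $V_s>1$, then $w^N$ is unattainable for all large $N$.

The proof is in Appendix E.

As an example, let $\Theta_N$ consist of layer $0$ and the part of layer $1$ above cells of type $0$. Its Carleson norm is $1.5N$, and it spans $2N$ octaves. Theorem 4.1 gives
$$\lim_{N\to\infty}\frac{C_{\rm non}(\Theta_N)}N=\frac1x\approx1.63,\qquad\text{where }x+h\big(h^{-1}(x)/2\big)=1 .$$

## 5 Sharp Constants for Gaussian Protocols

Call a positive profile *$\epsilon$-regular* if $\ln w$ is $\epsilon$-Lipschitz in the hyperbolic metric $\sqrt{d\mu^2+d\sigma^2}/\sigma$. Doubling $\sigma$, or moving $\mu$ by $\sigma$, then changes $w$ by a factor of at most $e^\epsilon$. Tiles have diameter at most $2$ in this metric.

### 5.1 A Dead Leaves Protocol

Randomly shift and dilate the dyadic grid. Mark its intervals independently, and colour each marked interval with a uniformly random message. The user sends the colour of the smallest marked interval containing the sample.

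The probability of marking $I$ is proportional to $w_I/u_I$, where $u_I$ is the expected fraction of $I$ left uncovered by smaller marked intervals. A small fraction of the users run the protocol of Section 3.1 where $u_I$ changes abruptly.

**Theorem 5.1.** Let $f$ be Gaussian. For every $b\ge1$ and $\delta>0$ there is $\epsilon>0$ such that the following hold for every $\epsilon$-regular profile $w$.

(a) If $\|w\|\le\kappa_b-\delta$, then $w$ is attainable.

(b) If $w$ is attainable, then $\|w\|\le b+\delta$.

The proof is in Appendix F.

### 5.2 Optimality of the Two Constants

**Theorem 5.2.** Let $f$ be Gaussian. For every $b\ge1$ and $\delta,\epsilon\in(0,1)$, there exist

(a) an unattainable $\epsilon$-regular profile of norm $\kappa_b+\delta$, and

(b) an attainable $\epsilon$-regular profile of norm at least $b-\delta$.

The proof is in Appendix G. The profile in (a) asks for constant precision near a set of numbers with missing digits.

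The constant $\kappa_b$ arises as the largest gap between Shannon entropy and min-entropy on $M$ symbols:
$$\kappa_b=\max_P\Big(H(P)+\log_2\max_yP(y)\Big)=\max_{0<\beta<1-1/M}\beta\log_2\frac{(M-1)(1-\beta)}\beta .\tag{4}$$
Indeed, if the largest mass is $1-\beta$, entropy is maximized when the other masses are equal. With $x=\beta/(1-\beta)$, the derivative in (4) vanishes when $xe^x=(M-1)/e$, and the value there is $x/\ln2$.

## 6 Conclusion and Future Work

For the densities considered here, a Carleson norm determines the attainable risks up to constants. For Gaussian data, the exact constant also depends on the entropy lost in treating locations differently. We computed this loss for long layered one-bit profiles, and found its worst case over slowly varying profiles for every bit budget.

Our results are pointwise and asymptotic in $n$. It remains open to quantify the sample size needed at each parameter, to find the analogue of (2) for $b\ge2$, and to give an exact criterion for profiles that are not layered.

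## References

- L. P. Barnes, Y. Han and A. Özgür (2020). Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR* 21.
- S. M. Buckley (1993). Summation conditions on weights. *Michigan Math. J.* 40.
- T. T. Cai and H. Wei (2022). Distributed adaptive Gaussian mean estimation with unknown variance: Interactive protocol helps adaptation. *Ann. Statist.* 50(4).
- T. T. Cai and H. Wei (2024). Distributed Gaussian mean estimation under communication constraints: Optimal rates and communication-efficient algorithms. *JMLR* 25(37).
- C. Fefferman and E. M. Stein (1972). $H^p$ spaces of several variables. *Acta Math.* 129.
- R. D. Gill and B. Y. Levit (1995). Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli* 1.
- A. Kipnis and J. C. Duchi (2022). Mean estimation from one-bit measurements. *IEEE Trans. Inf. Theory* 68.
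- R. Kumar and S. Vatedka (2026). One-bit distributed mean estimation with unknown variance. *TMLR*; arXiv:2501.18502.
- I. Lau and J. Scarlett (2026a). Order-optimal sequential 1-bit mean estimation in general tail regimes. arXiv:2604.07796.
- I. Lau and J. Scarlett (2026b). Non-adaptive 1-bit mean estimation: Minimax rates and the sample–interval tradeoff. arXiv:2609.08564.
- G. Matheron (1968). Modèle séquentiel de partition aléatoire. Technical report, Centre de Morphologie Mathématique.
- Y. Miao (2026). Universal refinement without interaction: Order-optimal 1-bit mean estimation. arXiv:2607.24358.
- F. Nazarov, S. Treil and A. Volberg (2003). The $Tb$-theorem on non-homogeneous spaces. *Acta Math.* 190.
- T. Orponen (2017). Absolute continuity and $\alpha$-numbers on the real line. arXiv:1703.02935.
- A. J. Stam (1959). Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Information and Control* 2.
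- A. D. Wyner and J. Ziv (1973). A theorem on the entropy of certain binary sequences and applications, I. *IEEE Trans. Inf. Theory* 19.

## Appendix A. Risk and Fisher Information

By convexity, $f$ decays exponentially and $\phi'$ is monotone and polynomially bounded. Hence, on $m-1\le|x|\le m$, the functions $|f'|$ and $f'^2/f$ and the total variation of $f'$ are all at most $Ce^{-cm}$.

Let $\nabla=\sigma(\partial_\mu,\partial_\sigma)^{\mathsf T}$ and $\psi=-(f',(xf)')^{\mathsf T}$. The message probabilities of an encoder $q$ satisfy
$$p_y(z)=\int q_y(\mu+\sigma x)f(x)\,dx,\qquad\nabla p_y(z)=\int q_y(\mu+\sigma x)\psi(x)\,dx .$$
The variation bound makes $\nabla p_y$ locally Lipschitz in $z$, uniformly in $q$. Define
$$\mathbf F_q(z)=\sum_y\frac{\nabla p_y\nabla p_y^{\mathsf T}}{p_y},\qquad F_q=(\mathbf F_q)_{11},$$
with $0/0=0$. This matrix is convex in $q$ and cannot increase when messages are merged. It is unchanged when $q$ and $z$ are translated and dilated together. Cauchy–Schwarz gives
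$$|\nabla p_y|^2/p_y\le\int q_y(\mu+\sigma x)\,|\psi(x)|^2/f(x)\,dx,\tag{5}$$
so $\mathbf F_q\preceq C\,\mathrm{Id}$.

The encoders form a compact metrizable space in the weak-\* topology. The map $q\mapsto\mathbf F_q(z)$ is continuous on it, with (5) handling the case $p_y=0$. By compactness it is uniformly continuous, which we use in the following form.

**(UC)** The matrices $\mathbf F_q(0,1)$ and $\mathbf F_{q'}(0,1)$ are arbitrarily close once $\int_U(q-q')$ is small enough for all subintervals $U$ of a long enough interval centred at $0$.

For a protocol, write $\bar F_n=\frac1n\sum_i\mathbb EF_{q_i}$, where the expectation is over shared randomness.

**Lemma A.1.** Suppose the protocol attains $w$. If $w(\cdot,\sigma)\ge v>0$ on a bounded open interval $U$, then $\liminf_n\langle\bar F_n(\cdot,\sigma)\rangle_U\ge v$. If $w$ is continuous in the interior of a compact rectangle $S$, then $\int_Sw\,dz\le\liminf_n\int_S\bar F_n\,dz$.

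*Proof.* Draw $\mu$ from a smooth density $\pi\le(1+\delta)/|U|$ with compact support in $U$ and finite Fisher information. Let $T=\sqrt n(\hat\mu-\mu)/\sigma$, and let $g$ be truncation to $[-K,K]$.

Integrate $g(T)$ against the $\mu$-derivative of the joint density of $\mu$ and the messages. Integration by parts and Cauchy–Schwarz give
$$\mathbb P(|T|<K)^2\le\mathbb Eg(T)^2\Big(\int\bar F_n\pi\,d\mu+O(1/n)\Big).$$
Since $g$ is bounded, the reverse Fatou lemma gives $\limsup_n\mathbb Eg(T)^2\le1/v$. Also $\mathbb P(|T|\ge K)\le\mathbb Eg(T)^2/K^2$. Let $n\to\infty$, then $K\to\infty$ and $\delta\to0$.

The second claim follows by taking lower Riemann sums in $\mu$ and applying Fatou's lemma in $\sigma$. ∎

**Lemma A.2.** Suppose there is $c>0$ such that, for every compact $S\subset\mathbb H$, some random encoder $Q$ satisfies $\mathbb E\mathbf F_Q\succeq w\operatorname{diag}(1,c)$ on $S$. Then $w$ is attainable without shared randomness.

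*Proof.* Exhaust $\mathbb H$ by compact sets and take a weak limit point $\nu$ of the laws of $Q$. By continuity, $\mathbf F=\int\mathbf F_q\,d\nu\succeq w\operatorname{diag}(1,c)$ everywhere. Fix encoders $q_1,q_2,\dots$ whose empirical laws converge to $\nu$. Almost every i.i.d. sequence from $\nu$ has this property.

Let $2\lceil n^{3/4}\rceil$ users run the two-threshold protocol of Kumar and Vatedka. Half report whether $X<0$, the other half report whether $X<1$, and the two frequencies are inverted to give $\tilde z$. The inverse map is locally Lipschitz. By Hoeffding's inequality, $|\tilde z-z|\le n^{-1/3}$ except with probability $O(\exp(-c_zn^{1/12}))$.

The other $k=n-o(n)$ users apply $q_1,\dots,q_k$ and send $Y_1,\dots,Y_k$. Let $p_{iy}$ and $\dot p_{iy}$ be their message probabilities and ordinary gradients at $\tilde z$. With $\tau=n^{-1/12}$, set
$$A=\frac1k\sum_{i,y}\frac{\dot p_{iy}\dot p_{iy}^{\mathsf T}}{p_{iy}+\tau},\qquad\hat z=\tilde z+\frac{A^{-1}}k\sum_{i,y}\frac{\dot p_{iy}\,(1\{Y_i=y\}-p_{iy})}{p_{iy}+\tau}.$$
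Output the first coordinate of $\hat z$ truncated to $[-n,n]$, or $0$ if it is undefined.

Fix $z$ with $w(z)>0$, and condition on $\tilde z$ with $|\tilde z-z|\le n^{-1/3}$. Replacing $\tilde z$ by $z$ changes $A$ by $O(n^{-1/3}\tau^{-2})=o(1)$. By Dini's theorem, removing $\tau$ then changes each summand by $o(1)$, uniformly over encoders. Hence $A\to\mathbf F(z)/\sigma^2$, uniformly in such $\tilde z$.

Taylor's formula bounds the conditional bias by $O(n^{-2/3}/\tau)=o(n^{-1/2})$. For large $n$, the true message probabilities are at most $p_{iy}+\tau$, so the conditional covariance is at most $A^{-1}/k$. The exceptional event contributes $o(1/n)$ because of the truncation. Therefore $R(z)\le(\mathbf F(z)^{-1})_{11}\le1/w(z)$. ∎

## Appendix B. Proof of Theorem 3.1

The theorem follows from Lemma A.2 and the next lemma. By affine invariance, the lemma also holds for every translated and dilated dyadic grid.

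**Lemma B.1.** If $\sup w\le c_0$ and $\|w\|\le c_0b$, the encoder of Section 3.1 can be chosen so that $\mathbb E\mathbf F_Q\succeq w\,\mathrm{Id}$ on $S$.

*Proof.* For a unit vector $v$ and $z\in[0,1]\times[1/2,1]$, put $g(x)=\sigma^{-1}v\cdot\psi((x-\mu)/\sigma)$. Then $|g|\le C_1$, and
$$\int_0^1\Big(\int_0^1\operatorname{sgn}(x-t)g(x)\,dx\Big)^2dt\ge4c_1\tag{6}$$
for some $c_1>0$. By compactness, it suffices to check that the left side never vanishes. If it did, $(v_1+v_2x)f(x)$ would be constant on an interval. There $\phi$ would be constant or strictly concave, contrary to our assumptions.

Take $c_0=\min(c_1,c_1^2/C_1^2)$ and select $I$ with probability $w_I/c_1$. Fix $z\in S\cap T(I)$, rescale so that $I=[0,1)$, and condition on $I$ being selected. Let $B(x)\in\{\pm1\}$ be the bit in its slot. This bit alone gives $v^{\mathsf T}\mathbf F_Qv\ge(\int Bg)^2$.

Let $Z\subset I$ be the part covered by smaller selected intervals with the same slot. Then $\mathbb E|Z|\le\|w\|/(c_1b)\le c_0/c_1$. Averaging first over $\varepsilon_I$ and then using (6),
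$$\mathbb E\Big(\int Bg\Big)^2\ge\mathbb E\Big(\int_{I\setminus Z}\operatorname{sgn}(x-t_I)g\Big)^2\ge2c_1-C_1^2\,\mathbb E|Z|\ge c_1 .$$
Multiplying by the selection probability finishes the proof. ∎

## Appendix C. Proof of Theorem 3.2

For measurable $g:\mathbb R\to[0,1]$ and an interval $I$, put
$$\omega(I)=\frac1{|I|}\sup_{x\in I}\Big|\int_{\inf I}^x(g-\langle g\rangle_I)\Big|,\qquad\Omega(I)=\frac{\omega(I)^2}{\langle g\rangle_I}.$$

**Lemma C.1.** Summing over an interval $J$ and all its dyadic descendants,
$$\sum_{I\subseteq J}|I|\,\Omega(I)\le160\,|J|\,\langle g\rangle_J\ln(1/\langle g\rangle_J).$$

*Proof.* Let $\Delta_I$ be half the difference between the averages of $g$ on the two halves of $I$, and let $d_I=\Delta_I^2/\langle g\rangle_I$. The function $\Phi(t)=t\ln t$ is nonpositive on $[0,1]$ and satisfies
$$\tfrac12[\Phi(a+\Delta)+\Phi(a-\Delta)]-\Phi(a)\ge\Delta^2/(2a).$$
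Telescoping gives
$$\sum_{I\subseteq J}|I|\,d_I\le2|J|\,\langle g\rangle_J\ln(1/\langle g\rangle_J).\tag{7}$$

Now rescale so that $I=[0,1]$, and write $a=\langle g\rangle_I$ and $\omega=\omega(I)\le a$. We may assume $\omega>0$. Let $k$ be the least integer with $a2^{-k}\le\omega/2$, so that $2^k<4a/\omega$.

Since $\int_0^xg$ is nondecreasing, $|\int_0^x(g-a)|\ge\omega/2$ at some multiple $x$ of $2^{-k}$. The Haar expansion at this point gives
$$\omega\le\sum_{j<k}2^{-j}\max_{|I'|=2^{-j}}|\Delta_{I'}| .$$
The intervals in this sum satisfy $\langle g\rangle_{I'}\le a+2^{j+1}\omega\le5a$. Cauchy–Schwarz, with $\sum_j2^{-j/2}<4$, now yields
$$|I|\,\Omega(I)\le20\sum_{I'\subseteq I}(|I'|/|I|)^{1/2}\,|I'|\,d_{I'} .$$
Sum over $I\subseteq J$ and apply (7). ∎

**Lemma C.2.** Every $b$-bit encoder satisfies $\|F_q\|\le Cb$.

*Proof.* Consider the dyadic grid and the nested grid of intervals $2^k([0,1)+j+(-1)^k/3)$. Their endpoints at length $2^k$ are at least $2^k/3$ apart. Thus an interval of length $L$ lies in a member of one of the grids whose length is the power of two in $(3L,6L]$. For dyadic $I$ and $m\ge1$, let $I^m$ be such a member containing the concentric dilate $(2m+1)I$.

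Fix a message $y$ and $z\in T(I)$, and write $g=q_y$ and $p=p_y(z)$. Put $\psi_m=f'\,1\{m-1\le|x|<m\}$, which has integral zero. Then $\sigma\partial_\mu p=-\sum_mA_m$, where $A_m=\int g(\mu+\sigma x)\psi_m(x)\,dx$. We claim that
$$A_m^2/p\le Ce^{-cm}\,\Omega(I^m).\tag{8}$$
Write $a=\langle g\rangle_{I^m}$ and distinguish two cases.

- Suppose $\langle g\rangle_I\ge a/2$. Then $p\ge f(2)a/2$. Subtracting $a$ from $g$ and integrating by parts gives $|A_m|\le Ce^{-cm}\omega(I^m)$.
- Suppose $\langle g\rangle_I<a/2$. Then $\omega(I^m)\ge ca/m$, so $a\le Cm^2\,\Omega(I^m)$. Cauchy–Schwarz gives $A_m^2/p\le\int g(\mu+\sigma x)\psi_m^2/f\le Ce^{-cm}a$.

In both cases (8) follows. Since $(\sum_mA_m)^2\le2\sum_mm^2A_m^2$, we obtain
$$\sup_{T(I)}\frac{(\sigma\partial_\mu p)^2}p\le C\sum_me^{-cm}\,\Omega(I^m).$$

Fix $m$ and a dyadic $J$. Intervals $I$ with the same $I^m$ are disjoint subintervals of it. For $I\subseteq J$, all the $I^m$ descend from at most four grid intervals of length $|J^m|\le18m|J|$. Apply Lemma C.1 to these four intervals and sum over $y$. Each resulting entropy is at most $b$ bits, so $\|F_q\|\le Cb\sum_mme^{-cm}$. ∎

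Now let $w$ be lower semicontinuous and attainable. If $z\in T(I)$ and $v<w(z)$, then $w(\cdot,\sigma)\ge v$ on an open subinterval of $I$. Lemma A.1 therefore gives $w_I\le\liminf_n\sup_{T(I)}\bar F_n$.

By (5), $\sup w\le C$. By Fatou's lemma, convexity of the norm and Lemma C.2, $\|w\|\le\liminf_n\|\bar F_n\|\le Cb$. ∎

## Appendix D. Gaussian Entropy Identities

From now on, $f$ is Gaussian. The vector $p=(p_y)$ satisfies $\partial_\sigma p=\sigma\partial_\mu^2p$, so the chain rule gives
$$\sigma\partial_\sigma H(p)=\sigma^2\partial_\mu^2H(p)+F_q/\ln2 .\tag{9}$$
Also, $|\sigma\partial_\mu H(p)|\le(F_q\sum_yp_y\log_2^2p_y)^{1/2}\le C$.

**Lemma D.1.** For every $\delta>0$ there is $A\ge1$ with the following property. If an interval $J$ is cut into intervals $J'$ of equal length $t\le|J|/A^2$, then every encoder satisfies
$$\frac1{|J|}\int_{J\times[At,\,|J|/A]}F_q\,dz\le H(\langle q\rangle_J)-\operatorname*{avg}_{J'}H(\langle q\rangle_{J'})+\delta .$$

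*Proof.* Let $\bar H(\sigma)=\langle H(p(\cdot,\sigma))\rangle_J$. By (9), the left side equals $\bar H(|J|/A)-\bar H(At)+O(1/A)$.

Gaussian smoothing at a scale at most $|J|/A$ changes the average of a bounded function over $J$ by $O(1/A)$. Concavity and uniform continuity of $H$ thus give $\bar H(|J|/A)\le H(\langle q\rangle_J)+o(1)$ as $A\to\infty$.

Extend the partition to the line, and replace $q$ by its average on each piece. This changes $p(\cdot,At)$ by $O(1/A)$, because $f$ has bounded variation. Jensen's inequality then gives $\bar H(At)\ge\operatorname{avg}_{J'}H(\langle q\rangle_{J'})-o(1)$. All errors are uniform in $q$, $J$ and $t$. ∎

**Lemma D.2.**

(a) Let $q$ have period $1$, and suppose that $q(-x)$ equals $q(x)$ up to translation and relabelling. Then $\int_{[0,1]\times[1/L,L]}\mathbf F_q\,dz$ is diagonal. As $L\to\infty$, its first entry tends to $H(\int_0^1q)-\int_0^1H(q)$.

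(b) Let $q=P'$ on $[-1/2,1/2]$ and $q=P$ elsewhere, where $P$ has positive entries. Then $\int_{[-L,L]\times[1/L,L]}\mathbf F_q\,dz$ is diagonal. As $L\to\infty$, its first entry tends to $D(P'\|P)$.

In both cases, the second diagonal entry is positive whenever the first is.

*Proof.* Reflection reverses the sign of the off-diagonal entry, so its integral vanishes.

In (a), integrate (9) over a period. As $\sigma\to0$ we have $p\to q$ in $L^1[0,1]$, and as $\sigma\to\infty$ we have $p\to\int_0^1q$.

In (b), $D(p\|P)$ differs from $-H(p)$ by a linear function of $p$, so (9) applies to its negative. The integral $\int_{\mathbb R}D(p\|P)\,d\mu$ tends to $D(P'\|P)$ as $\sigma\to0$. As $\sigma\to\infty$, it is $O(\int|p-P|^2d\mu)=O(1/\sigma)$.

Finally, if the second entry vanishes, then $\partial_\mu^2p=0$ on the rectangle. Since $p$ is bounded and analytic in $\mu$, it is then constant in $\mu$, and the first entry vanishes too. ∎

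## Appendix E. Proof of Theorem 4.1

### E.1 Achievability

By continuity of (2), all weights may be multiplied by a factor slightly above $1$ while keeping every $V_s<1$. It therefore suffices to verify the hypothesis of Lemma A.2 for $(1-\delta)^2w^N$, for arbitrary $\delta>0$ and large $N$.

Fix a large $L$, and then a large $K\ge L$. Call a point $z$ of layer $j$ *interior* if $\sigma\ge K2^{-(j+1)N}$ and $[\mu-K\sigma,\mu+K\sigma]$ lies in one cell. Let that cell have type $s$. We may assume that $a_s>0$.

For $i<j$, the function $\chi_i$ has at most two jumps per period within this cell, and $r_i\ge2K\sigma$. So, with probability at least $1-2G/\sqrt K$, all these factors are constant on $[\mu-\sqrt K\sigma,\mu+\sqrt K\sigma]$. There they only relabel the messages.

By convexity of $\mathbf F$, we may average over the factors with $i>j$. This replaces their product by $\prod_{i>j}(1-2\theta_{s_i(x)})$. On the cell, this function has period $2^{1-(j+1)N}\le2\sigma/K$. Its mean is $1-2\bar\xi_s$, by (3) and induction.

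Let $q^s$ be the encoder of period $1$ that sends $-1$ with probability $1-\bar\xi_s$ on $[0,\theta_s)$, and with probability $\bar\xi_s$ on $[\theta_s,1)$. Rescale so that $z=(0,1)$. For $\sigma/r_j\in[1/L,L]$, property (UC) lets us replace the averaged encoder by $q^s(x/r_j+U_j)$, with an error that vanishes uniformly as $K\to\infty$. Since $\log_2(\sigma/r_j)$ has density $1/N$ on this range,
$$\mathbb E\mathbf F_Q(z)\succeq\frac1N\Big(\int_{[0,1]\times[1/L,L]}\mathbf F_{q^s}\,dz-o(1)\,\mathrm{Id}\Big).$$
By Lemma D.2(a), the first entry of the integral tends to $h(\xi_s)-h(\bar\xi_s)=a_s$. Thus $L$, $K$ and $c>0$ can be chosen independently of $N$ so that $\mathbb E\mathbf F_Q\succeq(1-\delta)w^N\operatorname{diag}(1,c)$ at all interior points.

The remaining points of the layers form a set $B$ with $\|1_B\|$ bounded independently of $N$. Indeed, the first condition excludes at most $1+\log_2K$ octaves per layer. For the second condition, fix a dyadic $J$ and consider its subintervals of length $2^{-k}\min(|J|,2^{-jN})$. Those within $K$ lengths of a cell endpoint occupy a fraction $O(K2^{-k})$ of $J$, which is summable in $k$.

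The profile $w^N1_B/\delta$ therefore has supremum and norm $O(1/N)$, and Lemma B.1 applies to it for large $N$. Using that encoder with probability $\delta$, and the parity encoder otherwise, gives the required bound everywhere. ∎

### E.2 Converse

**Lemma E.1.** The function $\Psi$ is continuous, nondecreasing and convex on $[0,1]^2$. Moreover, $h((x+y)/2)\ge\Psi(h(x),h(y))$ for all $x,y\in[0,1]$.

*Proof.* Continuity and monotonicity are immediate. The last inequality follows from the concavity of $\min(x,1-x)$.

For convexity, move along a line in $(0,1)^2$. Let $x_0,x_1$ be the images of the two coordinates under $h^{-1}$, and let $\bar x$ be their mean. On $(0,1/2)$, put
$$k(x)=-\frac{h'(x)}{h''(x)}=x(1-x)\ln\frac{1-x}x .$$
This function is concave, since $k'(x)=(1-2x)\ln\frac{1-x}x-1$ is decreasing. As $h(x_i)$ is affine along the line, $\ddot x_i=\dot x_i^2/k(x_i)$. Hence
$$\ddot\Psi=h'(\bar x)\Big(\frac12\sum_i\frac{\dot x_i^2}{k(x_i)}-\frac{\dot{\bar x}^2}{k(\bar x)}\Big),$$
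which is nonnegative by Cauchy–Schwarz and the concavity of $k$. ∎

Suppose that $w^N$ is attainable for infinitely many $N$. For such an $N$ and a given $n$, let $q$ be the encoder of a uniformly random user. Let $J$ be a uniformly random cell of type $s$ in $[0,1)$, and put $\eta_s=\mathbb EH(\langle q\rangle_J)\in[0,1]$. Pass to a subsequence of $n$ along which all $\eta_s$ converge, and use the same symbols for the limits.

With $j=|s|$, apply Lemma D.1 with $t=2^{1-(j+1)N}$. The rectangle in that lemma spans $N-1-2\log_2A$ octaves, and $w^N=a_s/N$ in its interior.

If $j<G$, the two halves of a random piece $J'$ are uniformly distributed cells of types $s0$ and $s1$. Lemmas A.1 and E.1 and Jensen's inequality give
$$\eta_s\ge a_s\,\frac{N-1-2\log_2A}N+\Psi(\eta_{s0},\eta_{s1})-\delta .$$
If $j=G$, the same bound holds without the $\Psi$ term.

Take a subsequential limit in $N$, and then let $\delta\to0$. Since $\Psi$ is nondecreasing, induction from the longest strings gives $V_s\le\eta_s\le1$ for every $s$. This proves (b). ∎

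## Appendix F. Proof of Theorem 5.1

### F.1 Converse

Apply Lemmas A.1 and D.1, with error $\delta/2$, and let $t\to0$. For every dyadic $J$, this gives
$$\int_{J\times(0,|J|/A]}w\,dz\le(b+\delta/2)|J| .$$
By regularity, $w_I\le(e^2A)^\epsilon\,w(\mu,\sigma/A)$ for all $(\mu,\sigma)\in T(I)$. Integrating over the tiles yields $\|w\|\le(e^2A)^\epsilon(b+\delta/2)$. This proves (b). ∎

### F.2 Achievability

We choose four parameters in order: $L$ large, $\eta$ small, $K$ large and $\epsilon$ small. None depends on $w$ or on the compact set $S$. Put $\Lambda=\kappa_b-\delta/2$.

**Step 1: changing the grid.** If $z\in T(J)$ and $I$ lies $k$ generations below $J$, then $w_I\ge e^{-2\epsilon}2^{-\epsilon k}w(z)$. Summing over $k$ gives $\sup w\le e^{2\epsilon}(1-2^{-\epsilon})\|w\|\le C\epsilon$.

Up to a null set, an arbitrary interval $J$ is the union of its maximal dyadic subintervals $J_i$, at most two of each length. Hence
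$$\int_{J\times(0,|J|]}w\,dz\le\sum_i|J_i|\Big(\|w\|+C\epsilon\log_2\frac{|J|}{|J_i|}\Big)\le|J|\,(\|w\|+C\epsilon).$$
Since $w$ varies by a factor of at most $e^{2\epsilon}$ on a tile, its norm relative to every translated and dilated grid is at most $\Lambda$ for small $\epsilon$.

**Step 2: a single marked interval.** Let $P_y^u$ put mass $u+(1-u)/M$ on $y$ and mass $(1-u)/M$ on every other message. For an interval $\ell$, let $q^{u,\ell}$ equal $P_2^u$ on $\ell$ and $P_1^u$ elsewhere. With $\pi=\mathbb P_z(X\in\ell)$ and $\rho=(1-u)/(Mu)$,
$$\frac1u\,\mathbf F_{q^{u,\ell}}(z)=\nabla\pi\nabla\pi^{\mathsf T}\Big(\frac1{\rho+\pi}+\frac1{\rho+1-\pi}\Big).\tag{10}$$
This matrix is nondecreasing in $u$.

Let $\beta$ be the maximizer in (4), and put $\gamma=1-\beta M/(M-1)\in(0,1)$. Then $D(P_2^\gamma\|P_1^\gamma)=\gamma\log_2\frac{(M-1)(1-\beta)}\beta$, so
$$\frac\beta\gamma\,D(P_2^\gamma\|P_1^\gamma)=\kappa_b .\tag{11}$$

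**Step 3: the encoder.** Dilate the dyadic grid by $r$, with $\log_2r$ uniform on $[0,1]$. Translate it by a uniform point of $[0,r2^m]$, where $m$ is large enough that all lengths used below are smaller than $2^m$. From now on, tiles and $w_I$ refer to this grid.

For a grid interval $I$, let $\hat I$ be its $K$th ancestor. Let $\mathcal W(I)$ consist of $\hat I$ and its descendants through $2K$ generations. Put $\lambda_\ell=(1-\gamma)w_\ell/\Lambda$ if $\ell\in\mathcal W(I)$ for some $I$ whose tile meets $S$, and $\lambda_\ell=0$ otherwise. Only finitely many $\lambda_\ell$ are nonzero. Define
$$u_I=1-\sum_{\ell\subsetneq I}\frac{|\ell|}{|I|}\lambda_\ell .$$
Step 1 gives $u_I-\lambda_I\ge\gamma$.

Mark each $I$ independently with probability $\lambda_I/u_I$, and colour it uniformly. The user sends the colour of the smallest marked interval containing the sample, or $1$ if there is none.

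The number $u_I$ is the average of $u_{I'}-\lambda_{I'}$ over the two children $I'$. By induction, it is therefore the expected fraction of $I$ left uncovered by marked strict descendants.

**Step 4: few tiles are bad.** Call $I$ *bad* if $u$ oscillates by more than $1/K$ on $\mathcal W(I)$. Since $u_I\le\operatorname{avg}u_{I'}$ over the children,
$$\operatorname{avg}(u_{I'}-u_I)^2\le\operatorname{avg}u_{I'}^2-u_I^2 .$$
Telescoping gives $\sum_{\ell\subsetneq J}|\ell|\,(u_\ell-u_{{\rm parent}(\ell)})^2\le|J|$ for every grid interval $J$.

If $I$ is bad, some $\ell\in\mathcal W(I)\setminus\{\hat I\}$ has $|u_\ell-u_{{\rm parent}(\ell)}|>1/(4K^2)$. The number of intervals $I$ associated with a given $\ell$, and the ratios $|I|/|\ell|$, are bounded in terms of $K$. Applying the telescoped bound to $\hat J$ shows that the union $B$ of the bad tiles satisfies $\|1_B\|\le C(K)$.

**Step 5: the other tiles.** Fix $z\in S$, and let $T(I)$ be its tile. For an interval $\ell$ with centre $a$, put $z_\ell=((\mu-a)/|\ell|,\sigma/|\ell|)$. Let $\mathcal L$ be the set of grid intervals with $z_\ell\in S_L=[-L,L]\times[1/L,L]$. It has at most $C(L)$ members.

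Except with probability $2K2^{-K}$ over the grid, $[\mu-K\sigma,\mu+K\sigma]\subset\hat I$. Fix a grid for which this holds and $I$ is not bad. For large $K$, we have $\mathcal L\subset\mathcal W(I)$.

For $\ell\in\mathcal L$, consider the event that $\ell$ is the only marked member of $\mathcal W(I)$ and that its colour differs from the one $\hat I$ inherits from above. These events are disjoint. The event for $\ell$ has probability
$$(1-O_K(\epsilon))\,\frac{M-1}M\,\frac{\lambda_\ell}{u_\ell}\ge(1-O_K(\epsilon))\,\frac{\beta\,w(z)}{\Lambda u_\ell}.$$

On this event, use convexity to average over the marks and colours below $\mathcal W(I)$. Each smallest member $I'$ of $\mathcal W(I)$ has length at most $2^{1-K}\sigma$. After relabelling, the averaged encoder has mean $P_2^{u_{I'}}$ on $I'$ if $I'\subset\ell$, and mean $P_1^{u_{I'}}$ otherwise.

Since $|u_{I'}-u_\ell|\le1/K$, property (UC) lets us replace this encoder by $q^{u_\ell,\ell}$ with error $o(1)$. Now use (10) and $u_\ell\ge\gamma$. With $q^*=q^{\gamma,[-1/2,1/2]}$, we obtain
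$$\mathbb E[\mathbf F_Q(z)\mid\text{grid}]\succeq\frac{w(z)}\Lambda\Big(\frac\beta\gamma\sum_{\ell\in\mathcal L}\mathbf F_{q^*}(z_\ell)-o(1)\,\mathrm{Id}\Big).\tag{12}$$
The error is uniformly small when $K$ is large and then $\epsilon$ is small.

**Step 6: averaging over the grid.** The right side of (12) is at most $C_Lw(z)\,\mathrm{Id}$ for a constant $C_L$. With probability $\eta$, use instead the encoder of Lemma B.1, on the same grid, for the profile $C_Lw1_B/\eta$. By Steps 1 and 4, that lemma applies for small $\epsilon$.

The mixture satisfies (12), with an extra factor $1-\eta$, whether or not $I$ is bad. The exceptional grids in Step 5 only add to the $o(1)$ error.

On $S_L$, the points $z_\ell$ have intensity $dz$. Indeed, the values $\log_2(\sigma/|\ell|)$ form a uniformly shifted unit lattice, and so do the values $(\mu-a)/|\ell|$ at each fixed length. Therefore
$$\mathbb E\mathbf F_Q(z)\succeq(1-\eta)\,\frac{w(z)}\Lambda\Big(\frac\beta\gamma\int_{S_L}\mathbf F_{q^*}\,dz-o(1)\,\mathrm{Id}\Big).$$
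By Lemma D.2(b) and (11), the main term in parentheses is diagonal and positive definite, and its first entry tends to $\kappa_b>\Lambda$ as $L\to\infty$. Choosing the parameters in the stated order gives $\mathbb E\mathbf F_Q\succeq w\operatorname{diag}(1,c)$ on $S$. Lemma A.2 proves (a). ∎

## Appendix G. Proof of Theorem 5.2

We may decrease $\epsilon$ throughout.

### G.1 The Unattainable Profile

Let $\alpha$ be a small negative power of two, and let $N$ be large. Let $E$ be the set of nonnegative reals whose base-$2^N$ digits are all less than $(1-\alpha)2^N$.

A *block* is a dyadic interval of length $2^{-jN}$, $j\in\mathbb Z$, that meets $E$. The left part $J^\circ$ of a block $J$, of length $(1-\alpha)|J|$, is a union of blocks of the next length. The rest of $J$ misses $E$.

With $d(\mu)=\operatorname{dist}(\mu,E)$, put
$$w(\mu,\sigma)=w_0\,(1+d(\mu)/\sigma)^{-\epsilon}.$$
This profile is $\epsilon$-regular, because the hyperbolic gradient of $\ln(1+d/\sigma)$ has length at most $\sqrt{\sigma^2+d^2}/(\sigma+d)\le1$. Below, $O(1)$ may depend on $\alpha$, $\epsilon$ and $b$, but not on $N$ or $w_0$.

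**The norm.** We have
$$\int_0^{|J|}w\,d\log_2\sigma\le w_0\big(\log_2^+(|J|/d(\mu))+O(1)\big).$$
Let $\mu$ be uniform on a dyadic $J$, and let $k$ be the number of blocks inside $J$ that contain $\mu$. Conditionally on $k\ge1$, this number is geometric with mean $1/\alpha$. So $k'=\max(k,1)$ has mean at most $1/\alpha$.

Conditionally on $k$, the law of $\mu$ is a mixture of uniform laws on intervals that miss $E$ and have length at least $\alpha2^{-k'N}|J|$. Thus $\mathbb E\log_2^+(|J|/d(\mu))\le N/\alpha+O(1)$, and
$$\|w\|\le e^{2\epsilon}w_0\,(N/\alpha+O(1)).\tag{13}$$

**The entropy balance.** For an encoder $q$ and a block $J$, write $P=\langle q\rangle_J=(1-\alpha)P^\circ+\alpha P'$, where $P^\circ=\langle q\rangle_{J^\circ}$. Nonnegativity of relative entropy and (4) give
$$H(P^\circ)\le-\sum_yP^\circ(y)\log_2P(y)=\frac{H(P)+\alpha\sum_yP'(y)\log_2P(y)}{1-\alpha}\le H(P)+\frac{\alpha\kappa_b}{1-\alpha}.$$

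Apply Lemma D.1 to $J^\circ$, cut into its blocks $J'$, with error $\alpha^2$. Its right side is at most
$$H(\langle q\rangle_J)-\operatorname*{avg}_{J'}H(\langle q\rangle_{J'})+\frac{\alpha\kappa_b}{1-\alpha}+\alpha^2 .$$
Its rectangle spans $N-O(1)$ octaves, and $w\ge2^{-\epsilon}w_0$ on it.

Average over the blocks of length $2^{-jN}$ in $[0,1)$, and sum over $0\le j<G$. The entropy terms telescope to at most $b$. If $w$ is attainable, apply Lemma A.1, divide by $G$ and let $G\to\infty$. This gives
$$2^{-\epsilon}w_0\,(N-O(1))\le\frac{\alpha\kappa_b}{1-\alpha}+\alpha^2 .$$

Together with (13), attainability forces
$$\|w\|\le(2e^2)^\epsilon\Big(\frac{\kappa_b}{1-\alpha}+\alpha\Big)\big(1+O(1/N)\big).$$
For small $\alpha$ and $\epsilon$ and large $N$, the right side is less than $\kappa_b+\delta$. Choosing $w_0$ so that $\|w\|=\kappa_b+\delta$ proves (a). ∎

### G.2 The Attainable Profile

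Let $w(\mu,\sigma)=w(\sigma)$ be proportional to $e^{-\epsilon|\ln\sigma|}$, with $\int w\,d\log_2\sigma=b-\delta$. This profile is $\epsilon$-regular, and $\|w\|\ge b-\delta$.

Let $q$ send $\lfloor Mx\rfloor\bmod M$. Use the encoder $q(x/r+U)$, where $U$ is uniform on $[0,1]$ and $\log_2r$ has density $w(r)/(b-\delta)$. Then
$$\mathbb E\mathbf F_Q(z)\succeq\frac{L^{-\epsilon}w(\sigma)}{b-\delta}\int_{[0,1]\times[1/L,L]}\mathbf F_q\,dz .$$
By Lemma D.2(a), the integral is diagonal and positive definite, and its first entry tends to $b$. Take $L$ large and then $\epsilon$ small, and apply Lemma A.2. This proves (b). ∎
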